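\documentclass{article}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}x}
\newcommand{\dy}{\mathrm{d}y}
\newcommand{\est}{\mathtt{MLIPS}_{\cN_L}(\IH_\cG)}
\newcommand{\Wk}{\mathtt{Wk}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

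\title{An Elementary Complexity Proof for the Multilevel Interacting Particle System Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Aylwin and Pinto on the error and cost of their
multilevel particle estimator of failure probabilities. The particle system is controlled by one covariance
inequality, proved by induction from the law of total covariance. The argument uses the invariance of the
Markov transitions but no mixing condition. It also lowers the logarithmic factors in the cost, which then
matches that of multilevel Monte Carlo with selective refinement in every regime.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A recurring task in uncertainty quantification is to compute a \emph{failure probability} $\IP(\cG<0)$, where
the Quantity of Interest (QoI) $\cG$ is available only through numerical approximations $\cG_\ell$ of growing
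accuracy and cost. Multilevel Monte Carlo sampling \cite{CGST,Giles} exploits such a hierarchy, but loses
efficiency because the indicator of failure is discontinuous. Remedies include selective or adaptive refinement
of the samples near the critical value \cite{EHM,HST}, which can also be combined with subset simulation
\cite{AuBeck,ESWD}.

Aylwin and Pinto \cite{AP} recently introduced the Multilevel Interacting Particle System (MLIPS) method, which
moves the samples into shrinking neighbourhoods of $\{\cG=0\}$. Suppose that $\cG_\ell$ has error
$O(\alpha^{q\ell})$ and cost $O(\alpha^{-r\ell})$. Their main result \cite[Thm.~20]{AP} states that a root mean
square error of order $\alpha^{qL}$ is reached with work of order $\alpha^{-2qL}$, $L^4\alpha^{-2qL}$ or
$L\alpha^{-rL}$, according as $q$ is larger than, equal to or smaller than $r/2$. The only earlier proof known
to us is theirs. It imports a second moment estimate from \cite[App.~B]{DJLZ}. That estimate rests on the
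expansion over coalescence times in \cite{CDG}, whose terms are bounded through a mixing condition and the
resulting stability of the Feynman-Kac semigroup. The sample sizes are then chosen separately in each regime.

In this article we replace that chain of results by one induction (Lemma~\ref{lem:cov}). The idea is to bound a
\emph{covariance}, measuring one test function in the supremum norm and the other in $L^1$. One step of the
dynamics increases neither norm, and the sampling error of that step is controlled by a covariance of the same
kind. Hence the induction closes without any mixing. The same inequality bounds the correlations between
levels, and a single formula for the sample sizes finishes the proof. We obtain the full theorem under weaker
hypotheses, with $L^4$ reduced to $(L+1)^2$ and the factor $L$ removed.

Several ingredients are known. The estimator and its sets are those of \cite{AP}, and thresholds of the same
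type ensure nestedness in \cite[Lemma~3.2]{ESWD}. The bias bound is as in \cite{EHM}, and the sample sizes
follow the rule of Giles \cite{Giles}. Unbiasedness and the conditional moments of the particle measures are
classical \cite{DelMoral}. The closest argument to ours is that of Schweizer \cite[Sec.~3]{Schweizer}, who,
following Eberle and Marinelli, also bounds the sampling error in terms of the errors at earlier levels. He
uses the same norm for both test functions, together with a stability hypothesis on the semigroup. Related
estimates appear in \cite{ALV}, for conditional particle systems with merely bounded potentials, and in
\cite{CDJ}, for the bias with $L^1$ test functions. None of these results is needed below.

\subsection{Paper Layout}
Section~\ref{sec:context} states the problem and the assumptions on the QoI. Section~\ref{sec:mlips} recalls the
estimator and then proves the covariance inequality and the main theorem. Section~\ref{sec:conclusions}
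concludes.

\subsection{Notation}
We write $\IN_0:=\IN\cup\{0\}$, and $\one_A$ for the indicator of a set $A$. Constants hidden in $\lesssim$
depend only on the constants in our assumptions, and never on the levels or the sample sizes. Test functions
$f,g$ are real, bounded and measurable. For a finite measure $\nu$ and a Markov transition $M$ we set
$\nu(g):=\int g\,\mathrm{d}\nu$ and $Mg(x):=\int g(y)M(x,\dy)$.

\section{General Context}
\label{sec:context}
\subsection{Problem Setting}
Let $(\cP,\fF,\mu)$ be a probability space and let $\cG:\cP\to\IR$ be measurable. The goal is to estimate
\[
  \IP(\cG<0)=\IE(\IH_\cG),\qquad \IH_\cG:=\one_{\{\cG<0\}}.
\]
In \cite{AP}, $\cP$ is a compact subset of $\IR^s$ and $\cG$ is a functional of the solution of a parametric
operator equation. We will not need this structure.

\subsection{Numerical Approximation}
Let $\cG_\ell:\cP\to\IR$, $\ell\in\IN_0$, be measurable, and set $\IH_{\cG_\ell}:=\one_{\{\cG_\ell<0\}}$ and
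$\IH_{\cG_{-1}}:=0$. The next two hypotheses are contained in Assumptions~2 and~5 of \cite{AP}.

\begin{assumption}
\label{as:approx}
There are $\alpha\in(0,1)$ and $q,r,C_\cG>0$ such that, for all $\ell\in\IN_0$, we have
$|\cG-\cG_\ell|\leq C_\cG\alpha^{q\ell}$ on $\cP$, and one evaluation of $\cG_\ell$ costs
$\lesssim\alpha^{-r\ell}$.
\end{assumption}

\begin{assumption}
\label{as:reg}
There is $\epsilon_0>0$ such that $\IP(|\cG|<\epsilon)\lesssim\epsilon$ for $0<\epsilon<\epsilon_0$.
\end{assumption}

The last bound then holds for all $\epsilon>0$, since $1\leq\epsilon/\epsilon_0$ when $\epsilon\geq\epsilon_0$.

\section{Multilevel Interacting Particle System}
\label{sec:mlips}
Sections~\ref{ssec:sets} and~\ref{ssec:ips} set up the method of \cite{AP} and verify the properties that we
use. The error analysis is in Section~\ref{ssec:error}.

\subsection{Localization of the Multilevel Contributions}
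\label{ssec:sets}
Set $\cA_{-1}:=\cP$ and, for $\ell\in\IN_0$,
\[
  \cA_\ell:=\{|\cG_\ell|\leq t_\ell\},\qquad t_\ell:=C_\cG(1+\alpha^q)\sum_{j=\ell}^{\infty}\alpha^{qj}.
\]
We abbreviate $f_\ell:=\IH_{\cG_\ell}-\IH_{\cG_{\ell-1}}$ and $a_\ell:=\mu(\cA_{\ell-1})$.

\begin{proposition}[\emph{cf.}~Propositions 12 and 13 in \cite{AP}]
\label{prop:sets}
Under Assumptions~\ref{as:approx} and~\ref{as:reg}, for all $\ell\in\IN_0$,
\[
  \cA_\ell\subseteq\cA_{\ell-1},\qquad |f_\ell|\leq\one_{\cA_{\ell-1}},\qquad
  |\IH_\cG-\IH_{\cG_\ell}|\leq\one_{\cA_\ell},\qquad a_\ell\lesssim\alpha^{q\ell}.
\]
\end{proposition}
\begin{proof}
The claims involving $\cA_{-1}$ are trivial. Assumption~\ref{as:approx} gives
$|\cG_{\ell+1}-\cG_\ell|\leq t_\ell-t_{\ell+1}$ and $|\cG-\cG_\ell|<t_\ell$. The first bound yields
$\cA_{\ell+1}\subseteq\cA_\ell$. Outside $\cA_\ell$, both $\cG_{\ell+1}$ and $\cG$ lie within
$t_\ell<|\cG_\ell|$ of $\cG_\ell$ and so share its sign, which proves the second and third claims. On $\cA_\ell$
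we have $|\cG|<2t_\ell$, so $a_{\ell+1}\lesssim t_\ell\lesssim\alpha^{q(\ell+1)}$ by Assumption~\ref{as:reg}.
\end{proof}

\subsection{Interacting Particle System}
\label{ssec:ips}
The particles move according to fixed Markov transitions $\{M_\ell\}_{\ell\in\IN}$ on $\cP$.

\begin{assumption}
\label{as:inv}
For every $\ell\in\IN$, one draw from $M_\ell(x,\cdot)$ costs $\lesssim\alpha^{-r\ell}$, and
\[
  \int_{\cA_{\ell-1}}M_\ell(x,B)\,\mu(\dx)=\mu(\cA_{\ell-1}\cap B)\qquad\forall B\in\fF.
\]
\end{assumption}

The transitions of \cite{AP}, which come from \cite{CDFG}, satisfy this by construction. From
$x\in A:=\cA_{\ell-1}$, they propose a point according to a $\mu$-reversible transition $\widetilde M_\ell$,
move there if it lies in $A$, and stay at $x$ otherwise. This takes one evaluation of $\cG_{\ell-1}$ (as in
\cite{AP}, work is counted in evaluations of the QoI). Moreover,
\[
  \int_A M_\ell(x,B)\,\mu(\dx)
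  =\int_A\widetilde M_\ell(x,A\cap B)\,\mu(\dx)+\int_{A\cap B}\widetilde M_\ell(x,A^c)\,\mu(\dx)
  =\mu(A\cap B),
\]
because reversibility turns the first summand into $\int_{A\cap B}\widetilde M_\ell(x,A)\,\mu(\dx)$.

Let $M_0$ be the identity and $\gamma_{-1}:=\mu$. For $\ell\in\IN_0$ define
\[
  Q_\ell g:=\one_{\cA_{\ell-1}}M_\ell g,\qquad \gamma_\ell(g):=\mu(\one_{\cA_{\ell-1}}g),
\]
so that $\gamma_\ell(1)=a_\ell$. Assumption~\ref{as:inv} and the nestedness of the sets give
\begin{equation}
\label{eq:flow}
  \gamma_{\ell-1}(Q_\ell g)=\gamma_\ell(g).
\end{equation}
Since $Q_\ell1\leq1$ and $|Q_\ell g|\leq Q_\ell|g|$, we obtain the two contraction properties
\begin{equation}
\label{eq:contr}
  \sup|Q_\ell f|\leq\sup|f|,\qquad \gamma_{\ell-1}(|Q_\ell g|)\leq\gamma_\ell(|g|).
\end{equation}

\begin{definition}[\emph{cf.}~Definition 16 in \cite{AP}]
\label{def:mlips}
Let $L\in\IN_0$ and $\cN_L:=\{N_\ell\}_{\ell=0}^L\subset\IN$. Start from $\Gamma_{-1}:=\mu$. For
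$\ell=0,\dots,L$, put $Z_\ell:=\Gamma_{\ell-1}(Q_\ell1)$. Conditionally on the earlier levels, draw independent
points $x_\ell^{(1)},\dots,x_\ell^{(N_\ell)}$ with law $\nu_\ell$ and form the random measure $\Gamma_\ell$, where
\[
  \nu_\ell(g):=\frac{\Gamma_{\ell-1}(Q_\ell g)}{Z_\ell},\qquad
  \Gamma_\ell(g):=\frac{Z_\ell}{N_\ell}\sum_{i=1}^{N_\ell}g\big(x_\ell^{(i)}\big).
\]
If $Z_\ell=0$, draw nothing and set $\Gamma_\ell:=0$. The MLIPS approximation is
\[
  \est:=\sum_{\ell=0}^L\Gamma_\ell(f_\ell).
\]
\end{definition}

Here $\nu_0=\mu$ and $Z_0=1$. For $\ell\geq1$, a draw from $\nu_\ell$ picks uniformly one of the particles of
level $\ell-1$ that lie in $\cA_{\ell-1}$ and moves it with $M_\ell$, while $Z_\ell/Z_{\ell-1}$ is the fraction of
such particles. Thus $\Gamma_\ell$ is exactly the measure $\gamma_\ell^{\cN_\ell}$ of \cite{AP}, whose weight
also vanishes once no particle survives. A particle of level $\ell$ needs at most one transition and the values
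of $\cG_\ell$ and $\cG_{\ell-1}$. Hence the total work always satisfies
\begin{equation}
\label{eq:work}
  \Wk(\est)\lesssim\sum_{\ell=0}^LN_\ell\,\alpha^{-r\ell}.
\end{equation}

\subsection{Error Analysis of the MLIPS Approximation}
\label{ssec:error}
The following lemma is all that we need to know about the particles.

\begin{lemma}
\label{lem:cov}
Let Assumptions~\ref{as:approx}, \ref{as:reg} and~\ref{as:inv} hold, and define
\begin{equation}
\label{eq:rec}
  v_{-1}:=0,\qquad v_\ell:=v_{\ell-1}+\frac{2}{N_\ell}\,(a_\ell+v_{\ell-1}).
\end{equation}
Then, for $-1\leq k\leq\ell\leq L$ and all test functions $f,g$ with $|f|\leq1$,
\[
  \IE(\Gamma_\ell(g))=\gamma_\ell(g)\qquad\text{and}\qquad
  \big|\Cov(\Gamma_k(f),\Gamma_\ell(g))\big|\leq v_k\,\gamma_\ell(|g|).
\]
\end{lemma}
\begin{proof}
We use induction on $\ell$. The case $\ell=-1$ holds because $\Gamma_{-1}=\gamma_{-1}$ is deterministic. Let
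$\ell\geq0$, and let a prime denote conditioning on the levels before $\ell$. By Definition~\ref{def:mlips},
\[
  \IE'(\Gamma_\ell(g))=\Gamma_{\ell-1}(Q_\ell g).
\]
With \eqref{eq:flow}, this gives the formula for the mean. For $k<\ell$ it also gives
$\Cov(\Gamma_k(f),\Gamma_\ell(g))=\Cov(\Gamma_k(f),\Gamma_{\ell-1}(Q_\ell g))$, and the bound follows from the
induction hypothesis and \eqref{eq:contr}.

For $k=\ell$, the law of total covariance reads
\[
  \Cov(\Gamma_\ell(f),\Gamma_\ell(g))
  =\Cov\big(\Gamma_{\ell-1}(Q_\ell f),\Gamma_{\ell-1}(Q_\ell g)\big)
  +\IE\big(\Cov'(\Gamma_\ell(f),\Gamma_\ell(g))\big).
\]
The first term is at most $v_{\ell-1}\gamma_\ell(|g|)$ in modulus, again by the induction hypothesis and
\eqref{eq:contr}. For the second, conditional independence of the particles and $|f-\nu_\ell(f)|\leq2$ give
\[
  \big|\Cov'(\Gamma_\ell(f),\Gamma_\ell(g))\big|
  =\frac{Z_\ell^2}{N_\ell}\,\big|\nu_\ell\big((f-\nu_\ell(f))\,g\big)\big|
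  \leq\frac{2}{N_\ell}\,\Gamma_{\ell-1}(Q_\ell1)\,\Gamma_{\ell-1}(Q_\ell|g|),
\]
where both ends vanish if $Z_\ell=0$. The last two factors have means $a_\ell$ and $\gamma_\ell(|g|)$. By the
induction hypothesis, their covariance is at most $v_{\ell-1}\gamma_\ell(|g|)$. So their product has mean at most
$(a_\ell+v_{\ell-1})\gamma_\ell(|g|)$. Adding the two terms gives $v_\ell\,\gamma_\ell(|g|)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:approx}, \ref{as:reg} and~\ref{as:inv} hold. For every $L\in\IN_0$ there are
non-increasing sample sizes $\cN_L$ for which
\[
  \IE\left(|\IE(\IH_\cG)-\est|^2\right)^{\frac12}\lesssim\alpha^{qL}
\]
and
\[
  \Wk(\est)\lesssim
  \begin{cases}
    \alpha^{-2qL}&\text{if }q>\frac12r,\\
    (L+1)^2\alpha^{-2qL}&\text{if }q=\frac12r,\\
    \alpha^{-rL}&\text{if }q<\frac12r.
  \end{cases}
\]
\end{theorem}
\begin{proof}
Take the non-increasing sequence $N_\ell:=\lceil n_\ell\rceil$, where
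\[
  n_\ell:=S\,\alpha^{-2qL}\alpha^{(q+r/2)\ell},\qquad S:=\sum_{j=0}^L\alpha^{(q-r/2)j}.
\]
Then
\begin{equation}
\label{eq:budget}
  \sum_{\ell=0}^L\frac{\alpha^{2q\ell}}{n_\ell}=\alpha^{2qL},\qquad\text{and hence}\qquad
  \sum_{\ell=0}^L\frac1{n_\ell}\leq1.
\end{equation}
In particular $n_\ell\geq1$, so $N_\ell\leq2n_\ell$ and \eqref{eq:work} bounds the work by a constant times
$S^2\alpha^{-2qL}$. This is the stated bound, since in the three cases $S\lesssim1$, $S=L+1$ and
$S\lesssim\alpha^{(q-r/2)L}$, respectively.

By Lemma~\ref{lem:cov} and Proposition~\ref{prop:sets}, the estimator has mean
$\sum_{\ell}\gamma_\ell(f_\ell)=\sum_\ell\mu(f_\ell)=\IE(\IH_{\cG_L})$, so its bias is at most
$\mu(\cA_L)\lesssim\alpha^{qL}$. It remains to bound its variance. By \eqref{eq:rec} and \eqref{eq:budget},
\[
  v_k=\sum_{j=0}^k\frac{2a_j}{N_j}\prod_{i=j+1}^k\Big(1+\frac2{N_i}\Big)
  \leq2e^2\sum_{j=0}^k\frac{a_j}{n_j}.
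\]
We apply Lemma~\ref{lem:cov} to each pair $f_k,f_\ell$, use
$\gamma_\ell(|f_\ell|)\leq a_\ell\lesssim\alpha^{q\ell}$, and sum two geometric series:
\[
  \Var(\est)\leq2\sum_{0\leq k\leq\ell\leq L}v_k\,a_\ell
  \lesssim\sum_{j=0}^L\frac{\alpha^{qj}}{n_j}\sum_{k\geq j}\sum_{\ell\geq k}\alpha^{q\ell}
  \lesssim\sum_{j=0}^L\frac{\alpha^{2qj}}{n_j}=\alpha^{2qL}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} implies \cite[Thm.~20]{AP}: the estimator is the same, our hypotheses hold in the setting
of that theorem, and $(L+1)^2\leq4L^4$ for $L\geq1$. (At $L=0$, the factors $L^4$ and $L$ there must be read as
$1$.) In terms of $\varepsilon:=\alpha^{qL}$, our work bounds are of order $\varepsilon^{-2}$,
$\varepsilon^{-2}|\log\varepsilon|^2$ and $\varepsilon^{-r/q}$ as $\varepsilon\to0$. These are the bounds proved
in \cite{EHM} for the expected cost of selective refinement.
\end{remark}

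\begin{remark}
Assumption~18 of \cite{AP}, which we did not use, requires $M_\ell(x,\cdot)\geq c\,M_\ell(y,\cdot)$ for all
$x,y\in\cA_{\ell-1}$ and $\ell\geq2$, with a fixed $c>0$. This is restrictive for transitions with rejection. If
the proposals have no atoms and a proposal from $y$ is rejected with positive probability, then
$M_\ell(x,\{y\})=0<M_\ell(y,\{y\})$ for every $x\neq y$. Theorem~\ref{thm:main} covers such transitions,
including those with reflected Gaussian proposals. As in \cite[Thm.~20]{AP}, the transitions are fixed in
advance, and we make no claim about step sizes tuned from the particles during the run.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
The complexity theorem for the MLIPS method follows from the geometric decay of $\mu(\cA_\ell)$, the invariance
of the transitions and one induction on covariances. Mixing may improve the constants and the spread of the
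particles along $\{\cG=0\}$, but the rates hold even when every $M_\ell$ is the identity. Natural next questions
are whether the argument extends to adaptively tuned transitions, and to approximations whose error is
controlled only in mean.

\end{document}
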